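# A Geometric-Mean Law for Delay and Mixing in Multi-Agent Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast very many agents with independent Markovian observations can solve a common Stochastic Approximation (SA) problem when their messages to a server are delayed. The operator is Lipschitz and one-point strongly monotone, with condition number $\kappa$. The delays do not depend on the data and have average at most $d-1$. The transient bias of the operator obeys a spectral condition with relaxation time $\tau$ and a parameter $\gamma\in(0,1]$, where warm-started reversible chains have $\gamma=1$. For fixed accuracy and warmness, large $\kappa$, and $N\ge\max\{\mathrm{poly}(\kappa),\log\tau\}$ agents, we show that the dimension-free minimax number of iterations is

$$\kappa d\;+\;\tau^{\frac1{1+\gamma}}(\kappa d)^{\frac{\gamma}{1+\gamma}}\;+\;\tau\log\kappa\cdot\min\Big\{1,\Big(\frac{\log^2\kappa}{\log N}\Big)^{\gamma}\Big\},$$

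up to constants and one factor $\log\kappa$ in the middle term. For $\gamma=1$, the limit of parallelism is therefore $\kappa d+\sqrt{\kappa d\,\tau}$. Our algorithm needs no knowledge of the delays and, with enough agents, finishes long before the chains mix. The lower bound holds for every server that sees only operator values computed at the agents' current observations.

## I. Introduction

Multi-agent SA aims to turn more agents into less time. Under Markovian sampling, $N$ agents can reduce the variance by a factor $N$ [1], [2]. Dal Fabbro et al. [3], building on the single-agent work [4], proposed DASA to keep this gain under unbounded delays. The bound stated there certifies constant accuracy only after order $\kappa^2\tau_{mix}(1+\tau_{avg})$ iterations, however large $N$ is. Here $\tau_{mix}$ is the mixing time and $\tau_{avg}$ is the average delay. This raises the question of which part of the running time no number of agents can remove.

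There are two candidates. The first is the optimization time: delayed methods need a sequence of round trips even without noise [5]–[7]. The second is the mixing time: averaging parallel chains does not remove their initialization bias [8], [9]. To our knowledge, all previous guarantees for general multi-agent SA pay for at least one full mixing time. We show that the true obstruction is a geometric mean of the two.

**Contributions:** We work under Assumptions 1–3 below, with data-independent delays, and write $d=1+\tau_{avg}$.

1. We propose TESA (Time-Extrapolated SA), which treats the time stamps that happen to arrive as interpolation nodes. For $N$ at least polynomial in $\kappa$ and the inverse accuracy, Theorem 1 bounds its running time under arbitrary up-link and down-link delays.
2. For large $\kappa$ and in high dimension, Theorem 2 gives a lower bound that matches at fixed accuracy up to one factor $\log\kappa$. Its geometric-mean term holds for every $N$. The proof shows that each of the $\Theta(\kappa)$ adaptive stages of SA must pay for its own extrapolation.
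3. Proposition 1 shows that the geometric mean is the price of streaming. With enough agents, it disappears if they may re-evaluate stored observations.

Several ingredients are known. Holding the parameter until enough fresh messages arrive is the idea behind [6], [10], [11], and our delay count is related to those in [3], [12]. Logarithmic gains from signed extrapolation appear in species estimation [13] and analytic continuation [14]. A logarithmic speedup also appears for parallel random walks on a cycle [15], and the $\sqrt\tau$ scale for reversible chains goes back to Chebyshev expansions [16]. Lemma 1 is classical optimal recovery [17], and the duality in Lemma 4 is in the spirit of [18]. Chains of hidden blocks are standard in oracle lower bounds [6]. We have not found the interaction of delay, conditioning and mixing proved here in earlier work.

## II. Problem Setting and TESA

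We seek the root $\theta^*\in\mathbb R^m$ of $\bar g(\theta)=\mathbb E_{o\sim\pi}\,g(\theta,o)$. Agent $i\in\{1,\dots,N\}$ observes a Markov chain $(o_{i,t})_{t\ge0}$ with stationary law $\pi$.

**Distributed Asynchronous SA.** At iteration $k=0,\dots,T-1$ the server broadcasts $\theta_k$. It then receives from each agent $i$ the vector

$$g(\theta_{k-\tau_{i,k}},\,o_{i,t_{i,k}}),\qquad 0\le k-\tau_{i,k}\le t_{i,k}\le k,$$

together with both indices. We call $t_{i,k}$ the *stamp* of the message. The up-link model of [3] is the case $t_{i,k}=k-\tau_{i,k}$.

The indices are arbitrary, fixed in advance, and unknown to the server. We assume only that

$$\frac1{NT}\sum_{i,k}\tau_{i,k}\le\tau_{avg},\qquad\text{and set } d=1+\tau_{avg}.$$

An *algorithm* is any randomized rule that chooses each $\theta_k$, and finally an output $\hat\theta$, from the messages received so far. It may know all the constants in our assumptions.

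**TESA.** The algorithm has integer parameters $R,M,D$, with $R$ even, and positive parameters $s,\Lambda,\eta,\gamma$.

**Definition 1.** A *certificate* is a list of stamps $1\le t_1<\dots<t_n$, with $n\le D$, of one of two kinds.

- (a) $n=1$ and $t_1\ge s$. Its weight is $c_1=1$.
- (b) The stamps have the same parity, $t_n<s$, $t_{j+1}\ge e^\eta t_j$ for all $j<n$, and the numbers $x_j=(t_j/s)^{1/\gamma}$ satisfy $\sum_jx_j\ge\Lambda/2$. Its weights are

$$c_j=\frac{4x_j}{(1+x_j)^2}\prod_{l\ne j}\frac{(1-x_l)(x_j+x_l)}{(1+x_l)(x_j-x_l)}.\tag{1}$$

TESA runs $R$ rounds. In round $r$ it broadcasts a fixed point $z_r$ and keeps the messages computed at parameters broadcast during that round. The round ends as soon as $M$ agents not used in earlier rounds each have a certificate among their kept stamps. The server selects $M$ such agents and their certificates by a rule that looks only at the indices. It then forms

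$$v_r=\frac1M\sum_{i\text{ selected}}\ \sum_jc_{i,j}\,g(z_r,o_{i,t_{i,j}}),$$

where $t_{i,j}$ and $c_{i,j}$ now denote the stamps and weights in the certificate of agent $i$.

The points follow the extragradient method [19]. Starting from $\vartheta_0=0$,

$$z_{2n+1}=\vartheta_n,\qquad z_{2n+2}=\vartheta_n+\frac{v_{2n+1}}{2L},\qquad\vartheta_{n+1}=\vartheta_n+\frac{v_{2n+2}}{2L},$$

with $L$ as in Assumption 2. The output is $\hat\theta=\vartheta_{R/2}$.

**Remark 1.** For $\gamma=1$, condition (b) asks that the *sum* of the stamps be large, although each stamp may be far below the mixing time. Up to logarithms, $n$ stamps near time $T$ are worth one sample at time $nT$. Each of $\kappa$ rounds collects about $n=T/(\kappa d)$ stamps. Setting $nT=\tau$ gives $T=\sqrt{\kappa d\,\tau}$.

## III. Convergence Analysis

The first two assumptions are those of [3].

**Assumption 1.** We have $\bar g(\theta^*)=0$, $\|\theta^*\|\le\sigma$, and $\langle\theta-\theta^*,\bar g(\theta)\rangle\le-\mu\|\theta-\theta^*\|^2$ for all $\theta$.

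**Assumption 2.** For every $o$, the map $g(\cdot,o)$ is $L$-Lipschitz and $\|g(\theta,o)\|\le G(\theta):=L(\|\theta\|+\sigma)$.

Let $\kappa=L/\mu$. For $\tau\ge1$ and $\gamma\in(0,1]$, put $\beta=1+\gamma$ and

$$S=\Big\{\lambda\in\mathbb C:\ \operatorname{Re}\lambda\ge\tfrac1\tau,\ |\arg\lambda|\le\tfrac\pi2(1-\gamma)\Big\},\qquad\Omega=\{0\}\cup\{\pm e^{-\lambda}:\lambda\in S\}.$$

**Assumption 3.** The agents' trajectories are independent. There is $\chi\ge1$ such that, for every agent $i$, every $\theta$, and every real polynomial $q(x)=\sum_tc_tx^t$,

$$\Big\|\sum_tc_t\big(\mathbb E\,g(\theta,o_{i,t})-\bar g(\theta)\big)\Big\|\le\chi\,G(\theta)\sup_\Omega|q|.$$

Like the mixing time in [3], this condition is stated through the operator. Taking $q=x^t$ shows that the bias decays like $e^{-t/\tau}$. The other polynomials record how it decays.

**Remark 2.** Let $P$ be the kernel and $\nu$ the initial law. For mean-zero $f$,

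$$\sum_tc_t\,\mathbb Ef(o_t)=\langle d\nu/d\pi,\ q(P)f\rangle_\pi.$$

Apply this to the projections of $g(\theta,\cdot)-\bar g(\theta)$ on unit vectors. It gives the bound in Assumption 3 in the following cases.

- $P$ is normal on mean-zero functions, with spectrum in $\Omega$. Then $\chi=\|d\nu/d\pi\|_{L^2(\pi)}$ works. In particular, a reversible chain with nontrivial spectrum in $[-e^{-1/\tau},e^{-1/\tau}]$ has $\gamma=1$.
- The numerical range of $P$ on mean-zero functions lies in $\Omega$. The Crouzeix–Palencia theorem [20] bounds $\|q(P)\|$ by $1+\sqrt2$ times the supremum of $|q|$ on that range, so $\chi$ grows by this factor. For a finite, irreducible and aperiodic chain, the range is a compact subset of the open unit disc. Every such chain is thus covered for some $\tau,\gamma,\chi$.

**Theorem 1.** Let Assumptions 1–3 hold and let $\epsilon\in(0,1)$. Set

$$R=2\Big\lceil6\kappa\log\frac2\epsilon\Big\rceil,\qquad\Lambda=\log\frac{216\chi\kappa}{\epsilon},\qquad D=\Big\lfloor\frac{\log N}{4\log(400R)}\Big\rfloor,$$

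and $s=\tau\Lambda$, $M=\lfloor N/(2R)\rfloor$, $\eta=1/(32RD)$. Suppose that $N\ge N_0:=(400R\kappa/\epsilon)^4$ and

$$T\ge4096\Big[Rd+\tau\Lambda\min\Big\{1,\ \Big(\frac\Lambda D\Big)^\gamma+\Big(\frac{Rd}\tau\Big)^{\gamma/\beta}\Big\}\Big].\tag{2}$$

Then TESA stops within $T$ iterations, and $\mathbb E\|\hat\theta-\theta^*\|^2\le\epsilon^2\sigma^2$.

For the converse, define

$$T_{opt}=\kappa d,\qquad T_{geo}=\tau^{1/\beta}(\kappa d)^{\gamma/\beta},\qquad T_N=\tau\log\kappa\cdot\min\Big\{1,\Big(\frac{\log^2\kappa}{\log N}\Big)^\gamma\Big\}.$$

**Theorem 2.** There are universal constants $c,\kappa_0>0$ such that the following holds for $\kappa\ge\kappa_0$. Suppose that either

- $T\le c\,(T_{opt}+T_{geo})$, with $N$ arbitrary, or
- $T\le c\,(T_{opt}+T_{geo}+T_N)$ and $N\ge\max\{\kappa,\log\tau\}$.

Then every algorithm has $\mathbb E\|\hat\theta-\theta^*\|^2>\sigma^2/16$ on some instance, in some dimension, that satisfies Assumptions 1–3 with $\chi=1$. The instance uses only up-link delays, each at most $\tau_{avg}$. Its chain is reversible when $\gamma=1$.

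Let $T^*$ be the least horizon at which some algorithm guarantees $\mathbb E\|\hat\theta-\theta^*\|^2\le\epsilon^2\sigma^2$ over all dimensions, instances and admissible delays. For fixed $\epsilon$ and $\chi$, the parameters of Theorem 1 satisfy $R\asymp\kappa$, $\Lambda\asymp\log\kappa$ and $D\asymp\log N/\log\kappa$. The two theorems therefore give the following.

**Corollary 1.** Fix $\epsilon\le1/4$ and $\chi\ge1$. For $\kappa\ge\kappa_0$ and $N\ge\max\{N_0,\log\tau\}$,

$$c\,(T_{opt}+T_{geo}+T_N)\le T^*\le C\,(T_{opt}+T_{geo}\log\kappa+T_N),$$

where $C$ depends only on $\epsilon$ and $\chi$.

**Proposition 1.** Suppose an agent may instead send a linear combination of values of $g(\theta,\cdot)$ at its own past observations. Under Assumptions 1–3, for all sufficiently large $N$, the accuracy of Theorem 1 is reached in $O(Rd+\Lambda\tau^{1/\beta})$ iterations.

**Main Takeaways:** The first two comments refer to the setting of Corollary 1.

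*Three regimes.* While $\log N\le\log^2\kappa$, we have $T^*=\Theta(\kappa d+\tau\log\kappa)$, so delay and mixing simply add. Beyond this point the mixing cost falls like $(\log N)^{-\gamma}$. It reaches the geometric mean, up to the factor $\log\kappa$, once $\log N\ge(\tau/\kappa d)^{1/\beta}\log^2\kappa$. This number of agents is very large unless $\tau/\kappa d$ is moderate.

*Delay is not a lower-order effect.* For $\gamma=1$ and unlimited agents, the running time grows like $\sqrt d$, up to the factor $\log\kappa$, throughout the range $\kappa d\le\tau$. Delays far shorter than the mixing time still matter, because they thin out the stamps available for extrapolation.

*The value of replay.* Take $\gamma=1$, $\kappa d=\sqrt\tau$, $\kappa\ge\kappa_0$ and fixed $\epsilon\le1/4$. Without replay, every algorithm needs $\Omega(\tau^{3/4})$ iterations for every $N$. With replay and enough agents, $O(\sqrt\tau\log\kappa)$ iterations suffice. Replay has been used for a different purpose in single-agent Markovian SA [21].

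## IV. Proof of Theorem 1

**Outline of the Analysis:** The mean of an agent's operator is an analytic function of time. Lemmas 1 and 2 use this to turn a certificate into a nearly unbiased estimate of $\bar g$. Lemma 3 shows that certificates arrive often enough. We then analyze the extragradient method with inexact evaluations.

**Auxiliary Lemmas.**

**Lemma 1.** Let $0<x_1<\dots<x_n<1$, with weights (1). Let $F$ be continuous on $\operatorname{Re}z\ge0$ and analytic inside, with $|F|\le1$. Then

$$\Big|F(1)-\sum_jc_jF(x_j)\Big|\le\exp\Big(-2\sum_jx_j\Big).$$

If $x_{j+1}\ge e^{2/K}x_j$ for all $j<n$, where $K$ is a positive integer, then $\sum_j|c_j|\le\binom{2K+n}{n-1}$.

*Proof.* Let $B(z)=\prod_j\frac{z-x_j}{z+x_j}$. Integrate $\frac{2F(z)}{B(z)(z^2-1)}$ around large right half-discs. The residue at $1$ is $F(1)/B(1)$, and the residue at $x_j$ is $-c_jF(x_j)/B(1)$. The arcs contribute nothing in the limit, and $|B|=1$ on the imaginary axis. Hence

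$$\Big|F(1)-\sum_jc_jF(x_j)\Big|\le\frac{B(1)}{2\pi}\int_{\mathbb R}\frac{2\,dy}{1+y^2}=B(1).$$

The first claim follows from $\frac{1-x}{1+x}\le e^{-2x}$.

For the second claim, $\coth u\le1+1/u$ gives

$$|c_j|\le\prod_{l\ne j}\frac{x_j+x_l}{|x_j-x_l|}\le\prod_{l\ne j}\Big(1+\frac K{|j-l|}\Big)=\binom{K+j-1}{j-1}\binom{K+n-j}{n-j}.$$

Summing over $j$ with Vandermonde's convolution proves the claim. ∎

**Lemma 2.** For any fixed $\theta$, agent $i$ and certificate, the vector $\hat g=\sum_jc_jg(\theta,o_{i,t_j})$ satisfies

$$\|\mathbb E\hat g-\bar g(\theta)\|\le3\chi e^{-\Lambda}G(\theta),\qquad\|\hat g\|\le N^{1/4}G(\theta).$$

*Proof.* For kind (a), apply Assumption 3 to $q=x^{t_1}$.

For kind (b), let $q(x)=\sum_jc_jx^{t_j}$ and take $\lambda\in S\cup\{0\}$. The function $F(z)=\exp(-\lambda sz^\gamma)$ satisfies $|F|\le1$ on the right half-plane, since the argument of $\lambda z^\gamma$ is at most $\pi/2$ in absolute value. Also $F(x_j)=e^{-\lambda t_j}$. Lemma 1 gives

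$$|q(e^{-\lambda})-e^{-\lambda s}|\le e^{-\Lambda}.$$

Thus $|q(1)-1|\le e^{-\Lambda}$. Since the stamps have the same parity, we also get $\sup_\Omega|q|\le2e^{-\Lambda}$. Assumption 3 and $\|\bar g(\theta)\|\le G(\theta)$ now give the bias bound.

Next, $x_{j+1}/x_j\ge e^{\eta}$, so Lemma 1 applies with $K=64RD$. It gives

$$\sum_j|c_j|\le\binom{2K+D}{D}\le\big(e(128R+1)\big)^D\le(400R)^D\le N^{1/4}.\qquad∎$$

**Lemma 3.** Under (2), TESA completes $R$ rounds within $T$ iterations.

*Proof.* Set

$$n=\min\Big\{D,\Big\lfloor\frac T{4096Rd}\Big\rfloor\Big\}\ge1,\qquad\Delta=\Big\lfloor\frac T{32Rn}\Big\rfloor\ge64d,\qquad T'=32Rn\Delta\in[T/2,T].$$

Split $[T'/2,T')$ into $2R$ windows, each made of $8n$ cells of length $\Delta$. An agent *hits* a cell if, during the cell, it delivers a message computed at a parameter broadcast in that cell. The stamp of such a message also lies in the cell.

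If an agent misses a cell, its delays during the cell sum to at least $1+\dots+\Delta\ge\Delta^2/2$. The total delay is at most $2NT'\tau_{avg}\le NRn\Delta^2$. So there are at most $2NRn$ missed agent–cell pairs.

Call a window *bad* if more than $N/2$ agents each miss more than $4n$ of its cells. A bad window contains more than $2Nn$ missed pairs. Hence at least $R$ windows are good.

In a good window, at least $N/2$ agents hit at least $4n$ cells. For such an agent, choose one stamp from each hit cell. Classify these stamps by their parity and by the parity of the cell's index. Some class contains $n$ stamps. They lie in $[T/4,T')$ and are more than $\Delta$ apart, so consecutive ratios are at least $e^{\Delta/T'}\ge e^\eta$.

If one of these stamps is at least $s$, it is a certificate of kind (a). This always happens when the minimum in (2) equals $1$. Otherwise, the stamps form a certificate of kind (b) provided that

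$$T\ge4s\,(\Lambda/2n)^\gamma.$$

If $n=D$, this follows from $T\ge4\tau\Lambda(\Lambda/D)^\gamma$. If $n<D$, then $n\ge T/(8192Rd)$, and it follows from $T\ge128\,\tau\Lambda(Rd/\tau)^{\gamma/\beta}$. Condition (2) supplies both inequalities.

At most $(R-1)M\le N/2-M$ agents have been used before any given round. So the round in progress at the start of a good window ends within that window. ∎

**Conclusion of the proof.** The round boundaries, selected agents and certificates depend only on the delays. The point $z_r$ depends only on agents used before round $r$. It is therefore independent of the agents selected in round $r$.

Let $\delta=\epsilon/(36\kappa)$. Since $M\ge N/(4R)$ and $N\ge N_0$, Lemma 2 gives

$$\mathbb E\big[\|v_r-\bar g(z_r)\|^2\mid z_r\big]\le\Big(9\chi^2e^{-2\Lambda}+\frac{4R}{\sqrt N}\Big)G(z_r)^2\le\delta^2G(z_r)^2.\tag{3}$$

Consider first an exact step, $y=x+\bar g(x)/(2L)$ and $x^+=x+\bar g(y)/(2L)$. Expanding the square,

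$$\begin{aligned}\|x^+-\theta^*\|^2&=\|x-\theta^*\|^2+\tfrac1L\langle\bar g(y),y-\theta^*\rangle+\tfrac1{4L^2}\|\bar g(y)-\bar g(x)\|^2-\|x-y\|^2\\&\le\|x-\theta^*\|^2-\tfrac1\kappa\|y-\theta^*\|^2-\tfrac34\|x-y\|^2\\&\le\big(1-\tfrac3{8\kappa}\big)\|x-\theta^*\|^2.\end{aligned}$$

So an exact step contracts the distance to $\theta^*$ by a factor at most $1-1/(6\kappa)$.

Let $e_n=(\mathbb E\|\vartheta_n-\theta^*\|^2)^{1/2}$ and suppose that $e_n\le\sigma$. Note that $G(z)\le L(\|z-\theta^*\|+2\sigma)$. By (3), the error in $v_{2n+1}$ has $L^2$ norm at most $3\delta L\sigma$. Hence $z_{2n+2}$ is within $2\sigma$ of $\theta^*$ in $L^2$, and the error in $v_{2n+2}$ is at most $4\delta L\sigma$. Together, the two errors move $\vartheta_{n+1}$ by at most $(\frac34+2)\delta\sigma$ in $L^2$ from the exact step. Therefore

$$e_{n+1}\le\Big(1-\frac1{6\kappa}\Big)e_n+\frac{\epsilon\sigma}{12\kappa}.$$

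This preserves $e_n\le\sigma$, and it gives $e_{R/2}\le e^{-R/(12\kappa)}\sigma+\epsilon\sigma/2\le\epsilon\sigma$. ∎

*Proof of Proposition 1.* Let $n_1=\lceil\Lambda\tau^{1/\beta}\rceil$, and take $N\ge N_0$ so large that $D\ge n_1$. If $2n_1\ge s$, the stamp $2n_1$ is a certificate. Otherwise $2,4,\dots,2n_1$ is one: its ratios are at least $e^{1/n_1}$, and

$$\sum_jx_j\ge\frac{n_1}2\Big(\frac{n_1}s\Big)^{1/\gamma}\ge\frac\Lambda2.$$

From time $2n_1$ on, each agent sends the corresponding $\hat g$. One fresh message per agent now replaces a certificate. The count in Lemma 3 with $n=1$ completes all rounds when $T\ge\max\{8n_1,4096Rd\}$. The error analysis is unchanged. ∎

## V. Proof of Theorem 2

**Outline of the Analysis:** The root consists of blocks of random signs. Block $j$ is visible only at parameters that are nearly correct on block $j-1$. We split time into windows and give block $j$ a transient that cancels its signal at the stamps of window $j$. The server then learns at most one block per window.

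Fix a real $\ell\ge1$ and integers $R\ge4$ and $w\ge1$, with

$$5376\,e^\ell R\le\kappa.\tag{4}$$

In this section $R$, $D$ and $\delta$ are new parameters. Set

$$\bar T=Rw,\qquad a=e^{-\ell}/2,\qquad p=\lceil8\log(16R\bar T)\rceil,\qquad N'=16NRp.$$

Let $d'\le d$ be a divisor of $w$, and use the delays $\tau_{i,k}=k\bmod d'$ with $t_{i,k}=k-\tau_{i,k}$. For $j\le R$, window $j$ is $[(j-1)w,jw)$. Its delivered stamps form the set $\mathcal T_j$ of multiples of $d'$ in the window.

We consider three configurations:

- (A) $w=d'$;
- (B) $w=Dd'$, and (5) holds;
- (C) $R^{2D}\ge N'$, and (5) holds.

Here $D$ is an integer, and the condition is

$$D\ge\ell,\qquad\bar T\le\frac{\tau\ell}{256}\Big(\frac\ell D\Big)^\gamma.\tag{5}$$

Let $Y$ be a stationary centered Gaussian autoregression of order one with unit variance. Its coefficient is $e^{-1/\tau}$ in (A), and $e^{-D/w}$ in (B) and (C). Let $\Sigma$ be its covariance matrix on $\{0,\dots,\bar T-1\}$.

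A *transient* is a finite sum $\phi(t)=\operatorname{Re}\sum_n\rho_ne^{-\lambda_nt}$ with $\lambda_n\in S$, $\rho_n\in\mathbb C$ and $\sum_n|\rho_n|\le1$.

**Auxiliary Lemmas.** We use two classical facts [22].

- *Bernstein's lemma.* A polynomial of degree at most $D$ that is bounded by $1$ on $[y_0-h,y_0+h]$ is bounded by $(1+2|y-y_0|/h)^D$ at every complex $y$.
- *The two-constants theorem.* Let $f$ be analytic in the right half of the unit disc and continuous on its closure. If $|f|\le1$ on the diameter and $|f|\le e^A$ on the arc, where $A\ge0$, then $\log|f(x)|\le\frac4\pi A\arctan x$ for $0<x<1$.

**Lemma 4.** In (B) and (C), for each $j\le R$ there are a transient $\phi_j$ and a vector $h_j\in\mathbb R^{\bar T}$ such that

$$h_j^\top\Sigma^{-1}h_j\le1/N',\qquad\phi_j(t)+h_j(t)=a\quad\text{for all }t\in\mathcal T_j.$$

*Proof.* Let $\mathcal K$ be the set of restrictions to $\mathcal T_j$ of sums $\phi+h$, where $\phi$ is a transient and $h^\top\Sigma^{-1}h\le1/N'$. It is convex and contains a neighborhood of zero. For real $c=(c_t)_{t\in\mathcal T_j}$, put $\Psi(\lambda)=\sum_tc_te^{-\lambda t}$. The support function of $\mathcal K$ is

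$$H(c)=\sup_S|\Psi|+\Big(\operatorname{Var}\Big(\sum_tc_tY_t\Big)\Big/N'\Big)^{1/2}.$$

It suffices to show that $H(c)\le1$ implies $|\Psi(0)|\le e^\ell$. Indeed, the constant vector $e^{-\ell}$ then lies in the closure of $\mathcal K$, so the constant vector $a$ lies in $\mathcal K$.

Assume $H(c)\le1$, and let $\varrho=D/\bar T$. By (5),

$$\varrho\tau\ge256\,(D/\ell)^\beta\ge256.\tag{6}$$

Let $t_0=(j-1)w$ and $\Psi_0(\lambda)=e^{\lambda t_0}\Psi(\lambda)$. Since $[\varrho,2\varrho]\subset S$, we have $|\Psi_0|\le e^{2D}$ on that interval. We claim that

$$|\Psi(\lambda)|\le e^{12D}\qquad\text{for }|\lambda|\le2\varrho.\tag{7}$$

*Configuration (B).* Here $\Psi_0$ is a polynomial of degree less than $D$ in $y=e^{-\lambda d'}$, and $\varrho d'=1/R\le1/4$. The image of $[\varrho,2\varrho]$ is an interval of half-length at least $e^{-1/2}/(2R)$. The image of the disc $|\lambda|\le2\varrho$ lies within $4e^{1/2}/R$ of its midpoint. Bernstein's lemma gives $|\Psi_0|\le e^{2D}(1+16e)^D\le e^{6D}$ on the disc. Since $|e^{-\lambda t_0}|\le e^{2D}$ there, (7) follows.

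*Configuration (C).* Let $\varrho'=D/w=R\varrho$ and $\alpha=e^{-\varrho'}$, and write $Y_t=\alpha Y_{t-1}+\sqrt{1-\alpha^2}\,\omega_t$. For $|\lambda|\le\varrho'$, put $f(t)=e^{-\lambda(t-t_0)}$ and

$$U=Y_{t_0}+\sum_{t=t_0+1}^{t_0+w-1}\frac{f(t)-\alpha f(t-1)}{\sqrt{1-\alpha^2}}\,\omega_t.$$

By induction, $\mathbb E[Y_tU]=f(t)$ throughout the window. We have $|f(t)-\alpha f(t-1)|\le2\varrho'e^D$ and $1-\alpha^2\ge\frac45\min\{1,\varrho'\}$. Therefore

$$\mathbb E|U|^2\le1+5D^2e^{2D}\le e^{6D}.$$

Since $\Psi_0(\lambda)=\mathbb E[U\sum_tc_tY_t]$, the Cauchy–Schwarz inequality gives

$$|\Psi_0(\lambda)|\le\sqrt{N'}\,e^{3D}\le(e^3R)^D\qquad\text{for }|\lambda|\le R\varrho.$$

By Cauchy's estimates, the Taylor terms of $\Psi_0$ of degree at least $D$ sum to at most $2(2e^3)^D\le e^{5D}$ on $|\lambda|\le2\varrho$. The remaining Taylor polynomial is thus at most $e^{6D}$ on $[\varrho,2\varrho]$. By Bernstein's lemma, it is at most $15^De^{6D}\le e^{9D}$ on $|\lambda|\le2\varrho$. So $|\Psi_0|\le e^{10D}$ there, and (7) follows.

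To finish, consider the circular sector

$$0<|1/\tau-\lambda|<\varrho,\qquad|\arg(1/\tau-\lambda)|<\pi\beta/2.$$

Its straight sides lie in $S$, where $|\Psi|\le1$. Its arc lies in the disc of (7). The map $\lambda\mapsto((1/\tau-\lambda)/\varrho)^{1/\beta}$ sends the sector onto the right half of the unit disc, and sends $0$ to $(\varrho\tau)^{-1/\beta}$. The two-constants theorem and (6) give

$$\log|\Psi(0)|\le16D\,(\varrho\tau)^{-1/\beta}\le\ell.\qquad∎$$

In configuration (A), and for $j>R$ in all configurations, set $\phi_j=0$ and $h_j=0$.

*The chain.* There are $2R$ blocks of $p$ coordinates each. Fix signs $u=(u^1,\dots,u^{2R})$ with $u^j\in\{\pm1\}^p$. For each coordinate $l$ of each block $j$, every agent runs an independent copy of the following chain.

Write $\phi_j(t)=\operatorname{Re}\sum_n\rho_ne^{-\lambda_nt}$ with all $\rho_n\ne0$. The chain consists of $Y$ and independent complex autoregressions

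$$Z^n_{t+1}=e^{-\lambda_n}Z^n_t+\sqrt{1-e^{-2\operatorname{Re}\lambda_n}}\;\omega^n_{t+1},$$

whose innovations have independent standard normal real and imaginary parts. Start $Y$ in stationarity. Start $Z^n$ from its stationary law shifted by $-u^j_l\rho_n/\sqrt{|\rho_n|}$. Define

$$W^{j,l}_t=u^j_la+Y_t+\sum_n\sqrt{|\rho_n|}\operatorname{Re}Z^n_t=u^j_l\big(a-\phi_j(t)\big)+X^{j,l}_t.$$

Here $X^{j,l}$ is a stationary centered Gaussian process whose law does not depend on $u$. It is $Y$ plus an independent process, and its variance lies in $[1,2]$. The observation $o$ is the joint state of all these chains.

Under the stationary law, $\operatorname{sign}W^{j,l}$ has mean $u^j_lb_j$. Since $a\le1/(2e)$ and the variance is in $[1,2]$, we have $b_j\ge a/2$.

*The operator.* Put $r=\sigma/\sqrt{2R}$, $\delta=r/\sqrt p$ and $\zeta=256R\mu$. Let

$$\xi^j(o)=\frac\delta{b_j}\big(\operatorname{sign}W^{j,l}\big)_{l\le p}.$$

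Its stationary mean is $\delta u^j$, and $\|\xi^j\|\le4e^\ell r$.

Let $\Pi$ be the projection onto the centered ball of radius $r$ in $\mathbb R^p$. For block $\theta^j$ of $\theta$, write

$$y^j=\Pi\theta^j-\delta u^j,\qquad n^j=\theta^j-\Pi\theta^j.$$

Define gates by $\Gamma_1=1$ and $\Gamma_j=\min\{1,(2-4\|y^{j-1}\|/r)_+\}$ for $j\ge2$. Block $j$ of the operator is

$$g^j(\theta,o)=\zeta\big[\Gamma_j(\theta)\,(\xi^j(o)-\Pi\theta^j)-n^j\big].\tag{8}$$

**Lemma 5.** For every $u$, this instance satisfies Assumptions 1–3 with $\theta^*=\delta u$ and $\chi=1$. Its chain is reversible if $\gamma=1$.

*Proof.* *Assumption 1.* We have $\|\theta^*\|=\sigma$ and $\bar g^j=-\zeta(\Gamma_jy^j+n^j)$, so $\bar g(\theta^*)=0$. Since $\delta u^j$ lies in the ball, $\langle y^j,n^j\rangle\ge0$. Hence

$$-\langle\theta-\theta^*,\bar g(\theta)\rangle\ge\zeta\sum_j\big(\Gamma_j\|y^j\|^2+\|n^j\|^2\big).$$

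If all $\|y^j\|\le r/4$, then all gates equal $1$. Otherwise, the first $j$ with $\|y^j\|>r/4$ has $\Gamma_j=1$ and contributes at least $r^2/16$, while $\sum_j\|y^j\|^2\le8Rr^2$. In both cases the right side is at least

$$\frac\zeta{128R}\sum_j\big(\|y^j\|^2+\|n^j\|^2\big)\ge\mu\|\theta-\theta^*\|^2.$$

*Assumption 2.* The gate $\Gamma_j$ is $(4/r)$-Lipschitz in $\theta^{j-1}$, and $\|\xi^j-\Pi\theta^j\|\le5e^\ell r$. For fixed $\Gamma\in[0,1]$, the map $\Gamma\Pi+I-\Pi=\Gamma I+(1-\Gamma)(I-\Pi)$ is nonexpansive. So $g(\cdot,o)$ has Lipschitz constant at most $21e^\ell\zeta$, which is at most $L$ by (4). Also,

$$\|g(\theta,o)\|\le\zeta(4e^\ell\sigma+\|\theta\|)\le G(\theta).$$

*Assumption 3.* The kernel of each coordinate's chain has an orthogonal eigenbasis of products of real and complex Hermite polynomials. Its nontrivial eigenvalues are $e^{-\lambda}$, where $\lambda$ is a nonempty sum of terms among the $\lambda_n$, their conjugates, and the rate of $Y$. The set $S$ contains these terms, using (6) for the rate of $Y$, and is closed under addition. So the kernel is normal with nontrivial spectrum in $\Omega$. It is self-adjoint if $\gamma=1$.

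The initial shift has squared norm at most $1$. The initial density therefore has $L^2$ norm at most $\sqrt e$. Apply Remark 2 to each coordinate separately and sum the squares. The left side of Assumption 3 is then at most

$$4\sqrt e\,e^\ell\zeta\sigma\sup_\Omega|q|\le L\sigma\sup_\Omega|q|.\qquad∎$$

**Lemma 6.** In each configuration, every algorithm that uses at most $\bar T$ iterations has $\mathbb E\|\hat\theta-\theta^*\|^2>\sigma^2/16$ for some $u$.

*Proof.* Draw $u$ uniformly at random. We make two changes to the experiment.

First, replace every $W^{j,l}$ by $W^{j,l}-u^j_lh_j$. Given $u$, this shifts $NRp$ independent Gaussian processes, each with covariance at least $\Sigma$. The total Kullback–Leibler divergence is at most $NRp/(2N')=1/32$. By Pinsker's inequality, the probability of any event changes by at most $1/8$. In (B) and (C), the shifted process of block $j$ equals $X^{j,l}$ on $\mathcal T_j$, and so does not involve $u$ there.

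Second, for stamps in $\mathcal T_j$, set to zero the gates of all blocks after block $j$. Call the result the *ideal run*. We claim that in the ideal run,

$$\theta_t\text{ is independent of }(u^j,\dots,u^{2R})\quad\text{for every }t\in\mathcal T_j.\tag{9}$$

In (B) and (C), formula (8) shows that a message with stamp $t\in\mathcal T_j$ is a function of $\theta_t$, the processes $X$, and $u^1,\dots,u^{j-1}$. Then (9) follows by induction on time. In (A), such a message also involves $u^j$. But $\mathcal T_j$ then consists of one stamp, whose parameter is chosen before that message arrives, so (9) again holds. In all cases, $\hat\theta$ is independent of $u^{R+1},\dots,u^{2R}$.

The second change has no effect unless $\|y^{j'}(\theta_t)\|<r/2$ in the ideal run, for some $t\in\mathcal T_j$ and $j'\ge j$. This requires $\theta_t$ to get fewer than $p/4$ signs of $u^{j'}$ wrong. By (9) and Hoeffding's inequality, that has probability at most $e^{-p/8}$ for each pair $(t,j')$. The union of these events has probability at most $2R\bar Te^{-p/8}\le1/8$.

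By the same inequality, with probability at least $7/8$ the ideal output gets at least a quarter of the last $Rp$ signs wrong. Its squared error is then at least $Rp\delta^2/4=\sigma^2/8$. In the original experiment, the squared error is therefore at least $\sigma^2/8$ with probability at least $5/8$. The mean-square error is at least $5\sigma^2/64>\sigma^2/16$ on average over $u$. ∎

**Conclusion of the proof.** It suffices to obtain each of the three terms separately, up to a universal constant. Take $\kappa_0$ large enough that $R\ge4$ in every case below.

*The term $T_{opt}$.* Take $\ell=1$, $R=\lfloor\kappa/(5376e)\rfloor$ and $w=d'=\lfloor d\rfloor$. Configuration (A) rules out $\bar T=Rd'\asymp\kappa d$ iterations.

*The term $T_{geo}$.* Keep $\ell$, $R$ and $d'$, and let

$$D=\Big\lfloor\Big(\frac\tau{256Rd'}\Big)^{1/\beta}\Big\rfloor.$$

If $D=0$, then $T_{geo}=O(T_{opt})$. Otherwise take $w=Dd'$. Condition (5) holds, and configuration (B) rules out $\bar T=RDd'\asymp T_{geo}$ iterations. Neither of these two cases restricts $N$.

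*The term $T_N$.* Take $d'=1$, $\ell=\frac12\log\kappa$, $R=\lfloor\sqrt\kappa/5376\rfloor$, and

$$D=\Big\lceil\max\Big\{\ell,\frac{2\log N}{\log R}\Big\}\Big\rceil,\qquad w=\Big\lfloor\frac{\tau\ell}{256R}\Big(\frac\ell D\Big)^\gamma\Big\rfloor.$$

Since $\log R\asymp\log\kappa$, we have $\tau\ell(\ell/D)^\gamma\asymp T_N$. If $w=0$, then $T_N=O(R)=O(T_{opt})$. Otherwise (5) holds and $\bar T\asymp T_N$.

The hypothesis $N\ge\max\{\kappa,\log\tau\}$ gives $16R\le N$ and $p\le1+8\log(\kappa^2\tau)\le N^2$. Hence $N'\le N^4\le R^{2D}$, and configuration (C) applies. ∎

## VI. Conclusion and Future Work

Under Assumptions 1–3, the time that no number of agents can remove from delayed SA is the optimization time plus a weighted geometric mean of the optimization and relaxation times. At fixed accuracy and for large $\kappa$, our bounds determine this limit up to one factor $\log\kappa$. We have not closed that gap.

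The hard instance is high-dimensional, has a Gaussian state space, and is only one-point strongly monotone. Its initial law is warm in each coordinate, but not jointly. We do not know whether the same dependence on $\kappa$ holds for linear SA, or for chains with a jointly warm start. Finally, the constants and the number of agents in Theorem 1 are large, and we make no claim about the practical performance of TESA.
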